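# Sharp Limits below the Recovery Threshold in Attributed Gaussian Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian graphs on $n$ nodes, with high-dimensional node features, are correlated through a hidden permutation. Let $x$ and $y$ be the normalized edge and feature signals. Ahmad Yarandi and Ganassali proved that every estimator matches $o(n)$ nodes correctly when $x+2y<4$. We determine how far this converse can be strengthened. In the whole region, observing the graphs changes none of the $n^2$ posterior matching probabilities by more than a factor $1\pm n^{-c}$, and these probabilities are given by an explicit monomer–dimer formula. It follows that the optimal number of correct matches is $n^{\sqrt{2y}-y/2+o(1)}$ for every $x$ in the region. Without features, the number of correct matches of every estimator is asymptotically Poisson(1), as for a random guess. We also find a further threshold, $y=6-4\sqrt2$, for naming a single correct pair. Finally, we show that the graphs harm the maximum-a-posteriori estimator: it finds polynomially more correct matches when they are discarded.

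## 1 Introduction and related work

In database matching, one observes two correlated descriptions of the same users and looks for the correspondence between them. Converse results usually state that a vanishing fraction of users can be matched. This leaves open whether an attacker finds one user or $n^{0.99}$ users, and whether any particular user can be identified with confidence. We review the known results for features, for graphs, and for the two together.

### 1.1 Feature-based database matching

Suppose that each user has $d=\omega(\log n)$ Gaussian features, with correlation $\eta$ across the databases. Exact recovery has its threshold at $\eta^2d=4\log n$, and almost exact recovery is possible above $\eta^2d=2\log n$ (Dai et al., 2019, 2023; see also Kunisky and Niles-Weed, 2022). Below the second value, only $o(n)$ users can be matched (Ahmad Yarandi and Ganassali, 2026; Wee et al., 2026). In a different, low-dimensional model without graphs, Fan et al. (2026) study local approximations of the posterior marginals.

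### 1.2 Graph matching

For Gaussian graphs with edge correlation $\rho$, exact recovery is possible above $\rho^2n=4\log n$ (Ganassali, 2022; Wu et al., 2022). Wu et al. (2022) proved that below this value every estimator has $o(n)$ correct matches. A random guess has about one.

### 1.3 Attributed graph matching

The model with both sources was studied by Huang et al. (2026) and by Ahmad Yarandi and Ganassali (2026). Put
$$x=\frac{\rho^2n}{(1-\rho^2)\log n},\qquad y=\frac{\eta^2d}{(1-\eta^2)\log n}.$$
The second paper proves that almost exact recovery is possible when $x+2y>4$, and that every estimator has $o(n)$ correct matches when $x+2y<4$.

The boundary of this region is therefore optimal, and only the conclusion can be improved. To our knowledge, the true order of the number of correct matches was not known, even for $x=0$ or $y=0$. We obtain it from a uniform multiplicative estimate of the posterior marginals.

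## 2 Problem formulation and main results

### 2.1 Notations

Nodes of the first graph are called *rows*, and nodes of the second are called *columns*. A *matching* is a set of pairs $(i,j)$ in which no row or column is repeated. We identify a permutation $\pi\in\mathcal S_n$ with the matching $\{(i,\pi(i))\}$, so $|\pi\cap\pi'|$ counts agreements.

The standard Gaussian measure, in any dimension, is $\gamma$. Positive constants $c,C$ depend only on the fixed parameters of a statement and may change between lines. All inequalities are for large $n$. A quantity is *negligible* if it is at most $e^{-n^c}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, and *with high probability* (w.h.p.) if its probability tends to 1.

For $f,g\ge0$ we write
$$f\approx g\quad\text{if}\quad |f-g|\le n^{-c}(f+g)+e^{-n^c},$$
with $c$ uniform over all indices involved. This relation survives sums of $e^{\mathrm{polylog}\,n}$ terms, multiplication by factors at most $e^{\mathrm{polylog}\,n}$, and chains of polylogarithmic length.

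### 2.2 Problem formulation

Let $\pi^\star$ be uniform on $\mathcal S_n$. We observe $D=(A,B,X,Y)$, where $A,B$ are symmetric $n\times n$ matrices with zero diagonal and $X,Y\in\mathbb R^{n\times d}$ have rows $X_i,Y_j$. Given $\pi^\star$, the couples
$$(A_{ij},B_{\pi^\star(i)\pi^\star(j)})_{i<j},\qquad (X_{ik},Y_{\pi^\star(i)k})_{i\le n,\,k\le d}$$
are independent and bivariate Gaussian with standard marginals. Their correlations are $\rho\in[0,1)$ and $\eta\in[0,1)$ respectively. Throughout, for a fixed $\varepsilon\in(0,1)$,
$$d=\omega(\log n),\qquad x+2y\le4(1-\varepsilon).\tag{1}$$
In particular $\rho^2\le4\log n/n$ and $\eta=o(1)$.

The likelihood ratio of correlation $r$ against independence is
$$\lambda_r(a,b)=(1-r^2)^{-1/2}\exp\Big(\frac{2rab-r^2(a^2+b^2)}{2(1-r^2)}\Big).$$
For $a,b\in\mathbb R^d$ let $\ell(a,b)=\prod_k\lambda_\eta(a_k,b_k)$, and set
$$\ell_{ij}=\ell(X_i,Y_j),\qquad p_{ij}=\ell_{ij}/n,\qquad h=n^{-\varepsilon^2/16}.$$
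For a matching $M$, we write $\ell(M)$ and $p(M)$ for the products over its pairs.

A pair is *heavy* if $p_{ij}>h$, and *light* otherwise. Let $\mathcal H$ be the bipartite graph of heavy pairs. For a subgraph $\mathcal G$, let $\mathsf Z(\mathcal G)=\sum_Np(N)$, where $N$ ranges over all matchings in $\mathcal G$, including the empty one. This is a monomer–dimer partition function (Heilmann and Lieb, 1972). We write $\mathcal H-i-j$ for $\mathcal H$ without row $i$ and column $j$. All these objects depend only on the features.

### 2.3 Main results

**Theorem 1 (Posterior marginals).** *Under (1), there is $c=c(\varepsilon)>0$ such that, with probability $1-n^{-\omega(1)}$, simultaneously for all $i,j$,*
$$\mathbb P(\pi^\star(i)=j\mid A,B,X,Y)=(1\pm n^{-c})\,p_{ij}\,\frac{\mathsf Z(\mathcal H-i-j)}{\mathsf Z(\mathcal H)}\tag{2}$$
*and*
$$\mathbb P(\pi^\star(i)=j\mid A,B,X,Y)=(1\pm n^{-c})\,\mathbb P(\pi^\star(i)=j\mid X,Y).\tag{3}$$

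The ratio in (2) is at most 1, and it equals 1 when $i$ and $j$ are isolated in $\mathcal H$.

To state exponents, we use the more specific assumption
$$d=\omega(\log n),\qquad x\ge0\text{ and }y>0\text{ are fixed},\qquad x+2y<4.\tag{4}$$
Let $\mathrm{OPT}(\rho,\eta)=\sup_{\hat\pi}\mathbb E|\hat\pi\cap\pi^\star|$, the supremum being over all estimators with values in $\mathcal S_n$. Define
$$\vartheta(y)=\sqrt{2y}-\frac y2,\qquad \hat\pi_F=\arg\max_{\pi\in\mathcal S_n}\sum_i\langle X_i,Y_{\pi(i)}\rangle .$$
Thus $\hat\pi_F$ is the maximum-a-posteriori (MAP) estimator based on the features alone.

**Theorem 2 (Number of correct matches).**

(i) (Converse) *Under (1), $\mathrm{OPT}(\rho,\eta)\le(1+n^{-c})\,\mathrm{OPT}(0,\eta)$. Under (4), $\mathrm{OPT}(\rho,\eta)\le n^{\vartheta(y)+o(1)}$.*

(ii) (Achievability) *Under (4), for every $\zeta>0$, w.h.p. $|\hat\pi_F\cap\pi^\star|\ge n^{\vartheta(y)-\zeta}$.*

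(iii) (No features) *Under (1) with $\eta=0$, for every sequence of estimators, $|\hat\pi\cap\pi^\star|$ converges in law to $\mathrm{Poisson}(1)$.*

An estimator can have many correct matches without being able to point to any of them. That task has its own threshold.

**Theorem 3 (Identification of one pair).** *Assume (4).*

(i) (Achievability) *If $y>6-4\sqrt2$, the pair maximizing $\ell_{ij}$ belongs to $\pi^\star$ w.h.p.*

(ii) (Converse) *If $y<6-4\sqrt2$, any pair computed from $(A,B,X,Y)$ belongs to $\pi^\star$ with probability at most $n^{-c}$.*

Finally, let $\hat\pi_{\mathrm{MAP}}$ be the MAP estimator based on all the data.

**Theorem 4 (Suboptimality of the MAP estimator).** *Assume (4) and $x>0$. There is $c=c(x,y)>0$ such that*
$$\mathbb E|\hat\pi_{\mathrm{MAP}}\cap\pi^\star|\le n^{\vartheta(y)-c}.$$

The table summarizes the phases. Its last line is due to Ahmad Yarandi and Ganassali (2026).

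| Region | Optimal number of correct matches | Naming one correct pair |
|---|---|---|
| $x<4$, $\eta=0$ | Poisson(1) | impossible |
| $x+2y<4$, $0<y<6-4\sqrt2$ | $n^{\vartheta(y)+o(1)}$ | impossible |
| $x+2y<4$, $y>6-4\sqrt2$ | $n^{\vartheta(y)+o(1)}$ | possible |
| $x+2y>4$ | $(1-o(1))n$ | possible |

### 2.4 Discussion

**The contribution of the graphs is all or nothing.** Fix $y<2$ and increase $x$. For $x<4-2y$, the optimal expected number of correct matches does not grow even by a constant factor. Beyond that point it is $(1-o(1))n$. So the constant 4 in (1) cannot be increased in Theorem 1.

The graphs do carry information below the threshold. Lemma 1 below implies that they add $(x/4+o(1))n\log n$ nats about $\pi^\star$, which can be almost its entire entropy. Theorem 1 says that none of this is visible in a marginal.

**Computation.** The components of $\mathcal H$ have $O(\log n)$ nodes (Lemma 3). Hence (2) can be evaluated in polynomial time, by dynamic programming over subsets. One linear assignment on these values attains $(1-n^{-c})\mathrm{OPT}$.

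**Origin of the techniques.** The truncated second moment over cycles in Lemma 1 adapts the method of Wu et al. (2023). Using convexity and Gaussian concentration to bound a partition function from below is an idea of Talagrand (2003). Switching along alternating cycles is classical for permanents (Jerrum and Sinclair, 1989). In Lemma 7 we boost a weak second moment bound by concentration, as in Frieze (1990) and Ahmad Yarandi and Ganassali (2026). The main new step is Lemma 2, which removes the graphs from all local comparisons of posterior probabilities.

We do not determine the best $c$ in Theorem 1 or the exact exponent in Theorem 4, and we do not treat $d=O(\log n)$.

### 2.5 Paper organization

Section 3 states three estimates on the posterior and the features. Section 4 deduces Theorem 1 by a deterministic argument. Section 5 proves Theorems 2–4. The remaining proofs are in the appendices.

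## 3 The posterior distribution

Let $\mathbb Q$ be the law of $D$ when $\rho=\eta=0$, and let $\mathbb P_\pi$ be its law given $\pi^\star=\pi$. For $S\subseteq[n]$, put
$$L_{\pi,S}=\prod_{i\in S}\ell_{i\pi(i)}\prod_{i<j\text{ in }S}\lambda_\rho(A_{ij},B_{\pi(i)\pi(j)}),\qquad L_\pi=L_{\pi,[n]},\qquad L=\frac1{n!}\sum_\pi L_\pi .$$
Then $L_\pi=d\mathbb P_\pi/d\mathbb Q$, the law of $D$ has density $L$, and the posterior is $\mu(\pi)=L_\pi/(n!L)$. For a matching $M$, we write $\mu(M)=\mu\{\pi:M\subseteq\pi\}$.

If $(a,b)$ has correlation $r$, then $\log\lambda_r(a,b)=-\frac12\log(1-r^2)+\frac r2(G^2-G'^2)$, where $G,G'$ are the standardized sum and difference of $a,b$. Hence, for $|t|r<1$,
$$\mathbb E\,\lambda_r(a,b)^t=(1-r^2)^{-t/2}(1-t^2r^2)^{-1/2}.\tag{5}$$
Put $u=\sqrt{y/2}<1$. For fixed real $t$, (5) gives
$$\mathbb E_\pi\,\ell_{ij}^t=\begin{cases}n^{u^2t(t+1)+o(1)}&\text{if }\pi(i)=j,\\ n^{u^2t(t-1)+o(1)}&\text{otherwise.}\end{cases}\tag{6}$$

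We use two standard Gaussian inequalities. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for $z\sim\gamma$ and any square matrix $G$,
$$\mathbb P\big(|z^\top Gz-\operatorname{tr}G|\ge t\big)\le2\exp\Big(-\frac{ct^2}{\|G\|_F^2+t\|G\|_{\rm op}}\Big).$$
The inequality $\int e^{\operatorname{dist}(z,E)^2/4}d\gamma\le1/\gamma(E)$ of Maurey (1991) gives, for Borel sets $E,E'$,
$$\gamma(E)\gamma(E')\le e^{-\operatorname{dist}(E,E')^2/4}.\tag{7}$$

### 3.1 A polynomial bound on the overlap

**Lemma 1.** *Let $\pi'$ be drawn from $\mu$, independently of $\pi^\star$ given $D$, and let $c_1=\varepsilon^2/64$. With probability at least $1-e^{-n^{0.9}}$,*
$$|\pi'\cap\pi^\star|\le n^{1-c_1}\qquad\text{and}\qquad L\le\exp(n^{1-c_1}).$$

The proof is in Appendix A.

### 3.2 Removing the graphs from local comparisons

When $\rho=0$, two matchings covering the same nodes satisfy $p(M')\mu(M)=p(M)\mu(M')$ exactly. The next lemma shows that this survives the addition of the graphs. The reason is that, by Lemma 1, the other nodes are too poorly aligned for the edges at a few given nodes to be of use. The proof is in Appendix B.

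**Lemma 2.** *With probability $1-n^{-\omega(1)}$, we have $|\log p_{ij}|\le\log^2n$ for all $i,j$, and*
$$p(M')\mu(M)\approx p(M)\mu(M')$$
*for all matchings $M,M'$ of size at most $\log^2n$ that cover the same rows and columns.*

### 3.3 Light and heavy pairs

Let $K$ be the matrix with entries $K_{ij}=p_{ij}\mathbf 1\{p_{ij}\le h\}$. Call a permutation $\pi$ *good* if, for all $i,j$,
$$\sum_{v:\,(v,\pi(v))\text{ heavy}}K_{i\pi(v)}\le h^{1/3}\qquad\text{and}\qquad\sum_{v:\,(v,\pi(v))\text{ heavy}}K_{vj}\le h^{1/3}.$$

**Lemma 3.** *The expected number of heavy pairs is $o(n)$. Moreover, with probability $1-n^{-\omega(1)}$:*

(a) *all row and column sums of $K$ are $1\pm h^{1/3}$;*

(b) *the $\mu$-mass of the permutations that are not good is negligible;*

(c) *every component of $\mathcal H$ has at most $2\log n$ nodes;*

(d) *the second singular value of $K$ is at most $1/2$.*

The proof is in Appendix C.

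## 4 Posterior marginals

In this section we fix data satisfying the conclusions of Lemma 2 and Lemma 3(a)–(d).

### 4.1 Counting alternating paths

For a permutation $\pi$, let $T=T^\pi$ be the matrix with entries $T_{vw}=K_{v\pi(w)}$. The *weight* of a walk $v_0,\dots,v_r$ is $\prod_sT_{v_{s-1}v_s}$.

**Lemma 4.** *Let $40\log n\le r\le50\log n$ and $a,b\in[n]$, possibly equal. For any $\pi$, the walks of length $r$ from $a$ to $b$ have total weight $(1\pm n^{-c})/n$.*

*Suppose that $\pi$ is good. Let $F$ consist of the rows of its heavy pairs and at most $5\log n$ other rows. Then the same estimate holds for the walks whose interior points are distinct and outside $F$.*

*Proof.* Put $\delta=h^{1/3}$. For $1\le l\le r$, the row and column sums of $T^l$ are $1\pm2l\delta$, and its entries are at most $2h$.

The top two singular values of $T$ have product at most $(1+\delta)/2\le0.6$. This product is the norm of $\wedge^2T$. Since $\wedge^2(T^l)=(\wedge^2T)^l$, we get
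$$\big|T^l_{ab}T^l_{a'b'}-T^l_{ab'}T^l_{a'b}\big|\le0.6^{\,l}.$$
Summing over $a',b'$ gives $T^l_{ab}=(1\pm Cl\delta)/n$ whenever $10\log n\le l\le r$. This proves the first claim.

For $0<s<t<r$, the walks with $v_s=v_t$ have weight $\sum_vT^s_{av}T^{t-s}_{vv}T^{r-t}_{vb}$. One exponent exceeds $10\log n$, so its factor is at most $2/n$. Of the other two factors, one is at most $2h$ and the other has sum at most 2. The weight is thus at most $8h/n$.

Every row and column of $T$ has mass at most $2\delta$ on $F$, so those of $T^l$ have mass at most $4\delta$ on $F$. The walks with $v_s\in F$ therefore have weight $\sum_{v\in F}T^s_{av}T^{r-s}_{vb}\le8\delta/n$. Summing these bounds over $s,t$ proves the second claim. ∎

### 4.2 Inserting a pair

**Lemma 5.** *Let $M_0$ be a matching of size at most $4\log n$ that covers neither row $i$ nor column $j$. Let $\mathcal A$ be the set of permutations that contain $M_0$ and in which $i$ and $j$ both lie in light pairs. Then*
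$$\mu\big(M_0\cup\{(i,j)\}\big)\approx p_{ij}\,\mu(\mathcal A).$$

*Proof.* Let $k=\lceil40\log n\rceil$. Take distinct rows $a_1,\dots,a_k$ and distinct columns $b_1,\dots,b_k$, avoiding $i$, $j$ and the nodes of $M_0$. Define
$$N=\{(a_1,b_1),\dots,(a_k,b_k)\},\qquad N'=\{(i,b_1),(a_1,b_2),\dots,(a_{k-1},b_k),(a_k,j)\}.$$
The matchings $M_0\cup\{(i,j)\}\cup N$ and $M_0\cup N'$ cover the same nodes. Apply Lemma 2, divide by $p(M_0)$, and sum over all sequences for which every pair of $N\cup N'$ is light. This gives
$$\sum p(N')\,\mu\big(M_0\cup\{(i,j)\}\cup N\big)\approx p_{ij}\sum p(N)\,\mu(M_0\cup N').\tag{8}$$
We compute the coefficient of $\mu(\pi)$ in each sum.

On the left, $\pi$ must contain $M_0\cup\{(i,j)\}$, and $b_s=\pi(a_s)$. The coefficient is the total weight of the walks $i,a_1,\dots,a_k,i$. Their interior points are distinct and avoid $i$, the rows of $M_0$, and the rows of the heavy pairs of $\pi$.

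On the right, $\pi$ must lie in $\mathcal A$ and satisfy $\pi(i)\ne j$. Then $b_1=\pi(i)$, $b_{s+1}=\pi(a_s)$ and $a_k=\pi^{-1}(j)$. The coefficient is the total weight of the walks $a_k,a_{k-1},\dots,a_1,i$. Their interior points obey the same restrictions and also avoid $a_k$.

By Lemma 4, each coefficient is $(1\pm n^{-c})/n$ for good $\pi$, and at most $2/n$ for any $\pi$. By Lemma 3(b), (8) becomes
$$\mu\big(M_0\cup\{(i,j)\}\big)\approx p_{ij}\,\mu\big(\mathcal A\cap\{\pi(i)\ne j\}\big).$$
If $(i,j)$ is heavy, the set $\mathcal A\cap\{\pi(i)=j\}$ is empty. Otherwise, including it adds at most $h\,\mu(M_0\cup\{(i,j)\})$ to the right side. ∎

### 4.3 The monomer–dimer formula

*Proof of Theorem 1.* Fix $i,j$. Let $U$ be the union of the components of $\mathcal H$ that contain row $i$ and column $j$, so that $|U|\le4\log n$.

For a matching $N$ in $\mathcal H[U]$, let $\mathcal E_N$ be the set of permutations whose heavy pairs in $U$ are exactly $N$. For a row $a$ and a column $b$ of $U$ not covered by $N$, let $\mathcal E_N^{ab}$ be the set of permutations that contain $(a,b)$ and whose other heavy pairs in $U$ are exactly $N$.

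**First step: adding one pair.** We claim that
$$\mu(\mathcal E_N^{ab})\approx p_{ab}\,\mu(\mathcal E_N).\tag{9}$$
Put $U'=U\setminus\{a,b\}$. Partition $\mathcal E^{ab}_N$ according to the set $M_0$ of pairs that meet $U'$, and apply Lemma 5 to each part. We obtain
$$\mu(\mathcal E_N^{ab})\approx p_{ab}\,\mu\{\pi\in\mathcal E_N:\text{ neither $a$ nor $b$ is matched into }U'\}.\tag{10}$$
In particular, for every light pair $(a',b')$ in $U$ disjoint from $N$,
$$\mu(\mathcal E_N^{a'b'})\le2h\,\mu(\mathcal E_N)+e^{-n^c}.$$
Each permutation of $\mathcal E_N$ excluded in (10) belongs to such a set $\mathcal E_N^{a'b'}$. There are at most $|U|^2$ of these sets, so (9) follows.

**Second step: solving the recursion.** If $(a,b)$ is heavy, then $\mathcal E_N^{ab}=\mathcal E_{N\cup\{(a,b)\}}$. Iterating (9) gives $\mu(\mathcal E_N)\approx p(N)\mu(\mathcal E_\emptyset)$. The sets $\mathcal E_N$ partition $\mathcal S_n$, so $\mu(\mathcal E_\emptyset)\approx1/\mathsf Z(\mathcal H[U])$. Using (9) once more,
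$$\mu\{\pi(i)=j\}=\sum_{N\text{ avoiding }i,j}\mu(\mathcal E_N^{ij})\approx p_{ij}\frac{\mathsf Z(\mathcal H[U]-i-j)}{\mathsf Z(\mathcal H[U])}=p_{ij}\frac{\mathsf Z(\mathcal H-i-j)}{\mathsf Z(\mathcal H)}.$$
The right side is at least $e^{-\mathrm{polylog}\,n}$, so the additive error can be absorbed into the multiplicative one. This proves (2).

The law of $(\pi^\star,X,Y)$ does not depend on $\rho$. Applying (2) with $\rho=0$ and the same $\varepsilon$ gives the same formula for $\mathbb P(\pi^\star(i)=j\mid X,Y)$. This proves (3). ∎

## 5 Sublinear recovery

### 5.1 Converse results

**Lemma 6.** *Assume (4) and fix $\beta\in[0,1]$. If $\mathcal L=\mathcal L(D)$ is any set of at most $n^\beta$ pairs, then*
$$\mathbb E|\mathcal L\cap\pi^\star|\le n^{1-(\sqrt{2-\beta}-u)^2+o(1)}.$$

*Proof.* Let $w=\sqrt{2-\beta}>u$ and $b=2uw-u^2$. By (2), the pairs of $\mathcal L$ with $\ell_{ij}\le n^b$ contribute at most $2n^{\beta+b-1}+n^{-\omega(1)}$. Here $\beta+b-1=1-(w-u)^2$.

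The other pairs contribute at most the expected number of pairs of $\pi^\star$ with $\ell_{ij}>n^b$. By (6) and Markov's inequality with $t=w/u-1$, this is at most $n^{1-(w-u)^2+o(1)}$. ∎

*Proof of Theorem 2, (i) and (iii).* We have $\mathrm{OPT}=\mathbb E\max_\sigma\sum_i\mu\{\pi(i)=\sigma(i)\}\ge1$. Thus (3) gives the first claim of (i). The second is Lemma 6 with $\beta=1$, because $1-(1-u)^2=\vartheta(y)$.

If $\eta=0$, then $p_{ij}=1/n$ and no pair is heavy. By Lemma 5, with probability $1-n^{-\omega(1)}$, all matchings of a fixed size $k$ satisfy $\mu(M)=(1+o(1))n^{-k}$ uniformly. So every factorial moment of $|\hat\pi\cap\pi^\star|$ tends to 1, which proves (iii). ∎

### 5.2 Identification of one pair

*Proof of Theorem 3.* The value $y=6-4\sqrt2$ corresponds to $u=\sqrt2-1$. Part (ii) is therefore Lemma 6 with $\beta=0$.

For (i), we threshold the pairwise likelihoods, as in Dai et al. (2019). Choose $w\in(\sqrt2,1+u)$ and put $b=2uw-u^2$. By (6) with $t=w/u$, the expected number of false pairs with $\ell_{ij}>n^b$ is at most $n^{2-w^2+o(1)}=o(1)$.

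For a true pair, (6) gives the limiting log-moment generating function $u^2t(t+1)$ at speed $\log n$. This function is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), the tail exponent is its Legendre transform. So a true pair has $\ell_{ij}>n^b$ with probability $n^{-(w-u)^2+o(1)}$. The $n$ true pairs are independent and $w-u<1$, so w.h.p. one of them exceeds $n^b$. ∎

### 5.3 The MAP estimator with and without the graphs

The next lemma, proved in Appendix D, locates the feature likelihoods of the pairs that the MAP estimator selects. They decrease with $x$, because the estimator gives up feature agreement to gain edge agreement.

**Lemma 7.** *Assume (4), fix $\zeta>0$, and let*
$$b_*=\frac{y}{\sqrt{x/4+y/2}}-\frac y2 .$$
*Call a pair deviant if $\ell_{ij}\notin[n^{b_*-\zeta},n^{b_*+\zeta}]$. W.o.p., $\hat\pi_{\rm MAP}$ has $o(n)$ deviant pairs. If $x>0$, then w.o.p. it has at most $n^{1-c}$ of them.*

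*Proof of Theorem 2(ii).* We may take $\rho=0$ and $\zeta<\vartheta(y)$. Then $\hat\pi_{\rm MAP}=\hat\pi_F$ and $b_*=\vartheta(y)$.

Let $\mathcal L$ be the set of pairs of $\hat\pi_F$ that have $\ell_{ij}\ge n^{\vartheta(y)-\zeta/2}$ and both ends isolated in $\mathcal H$. By Lemmas 3 and 7, $|\mathcal L|\ge n/2$ w.h.p. In that case $m:=\sum_{\mathcal L}p_{ij}\ge\frac12n^{\vartheta(y)-\zeta/2}\to\infty$.

Given typical data, $|\mathcal L\cap\pi^\star|$ has mean $(1+o(1))m$ by (2). Its second factorial moment is at most $(1+o(1))m^2$, by Lemma 5 with $|M_0|=1$. Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 4.* Since $x>0$, we have $b_*<\vartheta(y)$. Apply Lemma 7 with $\zeta=(\vartheta(y)-b_*)/2$. By (2), the non-deviant pairs of $\hat\pi_{\rm MAP}$ contribute at most $2n^{b_*+\zeta}+o(1)$ correct matches in expectation. By Lemmas 6 and 7, the deviant pairs contribute at most $n^{1-(\sqrt{1+c}-u)^2+o(1)}$. Both exponents are strictly below $\vartheta(y)=1-(1-u)^2$. ∎

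## Appendix A. Proof of Lemma 1

We begin with a second moment bound that does not need (1).

**Lemma 8.** *Suppose only that $d=\omega(\log n)$ and $x,y=O(1)$. Let $G_\pi$ be events on which $L_{\pi,S}\le b$ for all $S$ of size $k$. Then, uniformly in $k$ and $b$,*
$$\frac1{n!^2}\sum_{|\pi\cap\pi'|=k}\mathbb E_{\mathbb Q}\big[L_\pi L_{\pi'}\mathbf 1_{G_\pi}\big]\le e^{n^{o(1)}}\frac b{k!}.$$
*Without the indicators, the bound holds with $b=n^{k(x/2+y)}$.*

*Proof.* Under $\mathbb Q$, the product $L_\pi L_{\pi'}$ splits into independent factors, indexed by the cycles of $\sigma=\pi^{-1}\pi'$ on nodes and on edges. By Mehler's formula, the kernel $\lambda_r$ has eigenvalues $1,r,r^2,\dots$ on $L^2(\gamma)$. An edge cycle of length $l$ thus has mean $(1-\rho^{2l})^{-1}$, and a node cycle has mean $(1-\eta^{2l})^{-d}$.

Let $S$ be the set of fixed points of $\sigma$. The nodes and edges inside $S$ give the factor $L_{\pi,S}^2$. Its mean restricted to $\{L_{\pi,S}\le b\}$ is at most $b$. Its full mean is
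$$(1-\rho^2)^{-\binom k2}(1-\eta^2)^{-kd}\le n^{k(x/2+y)}.$$

At most $n/2$ other edges are fixed. So the remaining edge cycles contribute at most $(1-\rho^2)^{-n/2}(1-\rho^4)^{-n^2}=e^{O(\log^2n)}$. Each remaining node cycle contributes at most $\theta=\lceil(1-\eta^4)^{-d}\rceil=n^{o(1)}$.

Finally, $\sum_{\sigma\in\mathcal S_m}\theta^{\#\text{cycles}}=\theta(\theta+1)\cdots(\theta+m-1)\le m!\,(m+1)^\theta$. Therefore
$$\frac1{n!}\sum_{\sigma\text{ with }k\text{ fixed points}}\theta^{\#\text{nontrivial cycles}}\le\frac{(n+1)^\theta}{k!},$$
which proves the lemma. ∎

*Proof of Lemma 1.* Let $a=\varepsilon^2/32$, $k_0=n^{1-a}$ and $t=\varepsilon/4$. By (5) and (1), for $|S|=k$,
$$\mathbb E_\pi L_{\pi,S}^t\le n^{kt(1+t)(1-\varepsilon+o(1))}\le n^{kt(1-3\varepsilon/4)}.$$
Hence $\mathbb P_\pi(L_{\pi,S}>n^{(1-\varepsilon/2)k})\le n^{-2ak}$. For $k\ge k_0$ we have $\binom nk\le(en^a)^k$. So the event
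$$G_\pi=\{L_{\pi,S}\le n^{(1-\varepsilon/2)|S|}\text{ whenever }|S|\ge k_0\}$$
fails with $\mathbb P_\pi$-probability at most $e^{-k_0}$.

The triple $(\pi^\star,\pi',D)$ has density $L_\pi L_{\pi'}/(n!^2L)$ with respect to counting measure times $\mathbb Q$. Also $\mathbb P(L\le e^{-k_0})\le e^{-k_0}$. Lemma 8 gives
$$\mathbb P(|\pi^\star\cap\pi'|\ge k_0)\le2e^{-k_0}+e^{k_0+n^{o(1)}}\sum_{k\ge k_0}\Big(\frac{en^{1-\varepsilon/2}}k\Big)^k\le3e^{-k_0}.$$
Since $x/2+y\le2$, the untruncated form of Lemma 8 gives
$$\mathbb P\big(L>e^{n^{1-a/2}},\ |\pi^\star\cap\pi'|<k_0\big)\le e^{-n^{1-a/2}+n^{o(1)}}\sum_{k<k_0}n^{2k}\le e^{-k_0}.$$
As $c_1=a/2$ and $4e^{-k_0}\le e^{-n^{0.9}}$, the lemma follows. ∎

## Appendix B. Proof of Lemma 2

We first show that a Gaussian location mixture whose posterior mean is small has density very close to 1.

**Lemma 9.** *Let $F:\mathbb R^N\to\mathbb R$ be convex and differentiable, and suppose that $P=e^F\gamma$ is a probability measure. Let $\delta>0$ be smaller than a universal constant, and suppose that $\xi:=P(\|\nabla F\|>\delta^2)\le\delta/100$. Then*
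$$\int_{\{|F|>\delta\}}(1+e^F)\,d\gamma\le2\xi+e^{-1/\delta}.$$

*Proof.* Let $G=\{\|\nabla F\|\le\delta^2\}$ and $s>s'$. By convexity, the sets $G\cap\{F\ge s\}$ and $\{F\le s'\}$ are at distance at least $(s-s')/\delta^2$. By (7),
$$\gamma(G,\,F\ge s)\,\gamma(F\le s')\le e^{-(s-s')^2/(4\delta^4)}.\tag{11}$$

For $s\ge\delta$, Markov's inequality gives $\gamma(F\le s/2)\ge1-e^{-\delta/2}\ge\delta/4$. Using (11) with $s=\delta+j$ and $s'=s/2$,
$$P(G,\,F\ge\delta)\le\sum_{j\ge0}\frac4\delta\,e^{\delta+j+1-(\delta+j)^2/(16\delta^4)}\le\frac C\delta e^{-1/(16\delta^2)}.$$
The integral over $\{F>\delta\}$ is at most twice the sum of this bound and $\xi$.

Next, $P(F<-\delta/2)\le e^{-\delta/2}\le1-\delta/4$. It follows that $P(G,\,-\delta/2\le F<\delta)\ge\delta/5$, and so $\gamma(G,\,F\ge-\delta/2)\ge\delta/6$. Using (11) with $s=-\delta/2$ and $s'=-\delta$ gives
$$\gamma(F\le-\delta)\le\frac6\delta e^{-1/(16\delta^2)}.$$
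The integral over $\{F<-\delta\}$ is at most twice this. ∎

*Proof of Lemma 2.* The bound on $|\log p_{ij}|$ follows from (6) with $t=\pm1$ and a union bound.

Call two laws *close* if the logarithm of their density ratio is at most $n^{-c}$ in absolute value, w.o.p. under each of them. Close laws have the same negligible events, so closeness is transitive.

Fix a matching $M$ of size $1\le k\le\log^2n$, with rows $I$ and columns $J$, and put $m=n-k$. All estimates below are uniform in $M$. Let $D'$ be the data with $I$ and $J$ deleted. Let $L^{I,J}$ and $\mu'$ be its likelihood ratio and posterior in the $m$-node model. That model satisfies (1) with $\varepsilon/2$.

Let $P_M$ be the law of $D$ given $M\subseteq\pi^\star$, and let $L^M=dP_M/d\mathbb Q$. Let $R_M$ be the law with density $\ell(M)L^{I,J}$. We will show that $P_M$ and $R_M$ are close.

For this purpose, relabel so that $M$ is the identity on $I=J$. Let $a,b\in\mathbb R^{k\times m}$ be the blocks of $A,B$ between $I$ and its complement, and write $(b^\pi)_{vi}=b_{v\pi(i)}$. Under $P_M$,
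$$a=\rho\,b^{\pi^\star}+\sqrt{1-\rho^2}\,z,$$
where $z$ is independent standard Gaussian noise. Let $R'$ be the law obtained from $P_M$ by using $a=\sqrt{1-\rho^2}\,z$ instead.

**First step: $R'$ and $R_M$ are close.** Their density ratio is
$$(1-\rho^2)^{-km/2}\exp\Big(-\frac{\rho^2\|a\|^2}{2(1-\rho^2)}\Big)\prod_{v<w\text{ in }I}\lambda_\rho(A_{vw},B_{vw}).$$
W.o.p. under both laws, $|\|a\|^2-km|\le n^{2/3}$ and the edge weights inside $I$ are at most $n^{1/10}$ in absolute value. The logarithm of the ratio is then
$$O(\rho^4km+\rho^2n^{2/3}+k^2\rho\,n^{1/5})=O(n^{-1/4}).$$

**Second step: $P_M$ and $R'$ are close.** The data other than $a$ have the same law under both measures. Condition on them, and put $w=a/\sqrt{1-\rho^2}$ and $\beta=\rho/\sqrt{1-\rho^2}$. Then $w$ has law $\gamma$ under $R'$, and law $e^F\gamma$ under $P_M$, where
$$F(w)=\log\sum_\pi\mu'(\pi)\exp\big(\beta\langle w,b^\pi\rangle-\beta^2\|b\|^2/2\big).$$
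This function is convex.

Work under $P_M$, and view $\pi^\star$ as a permutation of the $m$ remaining nodes. Let $\pi'$ be an independent copy of $\pi^\star$ given $(D',b,w)$. Then
$$\|\nabla F(w)\|^2=\beta^2\,\mathbb E\big[\langle b^{\pi^\star},b^{\pi'}\rangle\mid D',b,w\big].\tag{12}$$

Suppose for a moment that $\pi'$ is drawn from $\mu'$ instead. Then $(\pi^\star,\pi')$ is independent of $b$. By Lemma 1, $|\pi^\star\cap\pi'|\le n^{1-c}$ except with probability $e^{-n^{0.8}}$. The quantity $\langle b^{\pi^\star},b^{\pi'}\rangle$ is a quadratic form in $b$, given by a permutation matrix of order $km$ and trace $k|\pi^\star\cap\pi'|$. By Hanson–Wright,
$$\langle b^{\pi^\star},b^{\pi'}\rangle\le kn^{1-c}+n^{0.9}\tag{13}$$
except with probability $e^{-n^{0.7}}$.

We now return to the actual law of $\pi'$. W.o.p., $\|w\|^2$ and $\|b\|^2$ are at most $2km$. On that event, the conditional density of $\pi'$ with respect to $\mu'$ is at most $e^{2\beta\|w\|\|b\|}\le e^{n^{0.6}}$. So (13) still holds w.o.p.

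By Markov's inequality, w.o.p. the probability given $(D',b,w)$ that (13) fails is at most $1/n$. The left side of (13) never exceeds $\|b\|^2$, and $\beta^2\le4\log n/n$. Thus (12) gives $\|\nabla F(w)\|\le\delta^2$ w.o.p. under $P_M$, for some $\delta=n^{-c}$.

By Markov's inequality again, outside a negligible set of conditioning data, Lemma 9 applies with negligible $\xi$. Hence $P_M$ and $R'$ are close.

**Third step: all matchings at once.** Since $P_M$ and $R_M$ are close,
$$\big|L^M-\ell(M)L^{I,J}\big|\le n^{-c}\ell(M)L^{I,J}+e_M,$$
where $e_M\ge0$ and $\mathbb E_{\mathbb Q}e_M$ is negligible. Indeed, take $e_M$ to be the sum of the two densities on the exceptional set, and zero elsewhere.

There are $e^{\mathrm{polylog}\,n}$ matchings $M$, and $\mathbb E[\sum_Me_M/L]=\sum_M\mathbb E_{\mathbb Q}e_M$. So $\sum_Me_M/L$ is negligible w.o.p. under $\mathbb P$. On that event, for every $M$,
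$$\mu(M)=\frac{(n-k)!}{n!}\frac{L^M}L\approx\ell(M)\,\frac{(n-k)!}{n!}\frac{L^{I,J}}L .$$
The factor multiplying $\ell(M)$ depends only on $(I,J)$. Comparing $M$ and $M'$ proves the lemma. ∎

## Appendix C. Proof of Lemma 3

By symmetry, we may compute probabilities given $\pi^\star=\mathrm{id}$. The variables $W_v=(X_v,Y_v)$ are then i.i.d.

Call $a\in\mathbb R^d$ *typical* if $|\|a\|^2/d-1|\le(\log n/d)^{1/4}$. Let $\mathcal N$ be the event that all $2n$ feature vectors are typical. It fails with probability at most $4ne^{-\sqrt{d\log n}/8}=n^{-\omega(1)}$.

For typical $a$ and fixed $t>0$, Gaussian integration gives
$$\int\ell(a,b)^{1+t}\gamma(db)=(1-\eta^2)^{-td/2}(1+t\eta^2)^{-d/2}\exp\Big(\frac{t(1+t)\eta^2\|a\|^2}{2(1+t\eta^2)}\Big)=n^{u^2t(1+t)+o(1)}.$$
Take $t=\varepsilon/4$ and use $u^2\le1-\varepsilon$. Markov's inequality yields
$$\int\ell(a,b)\mathbf 1\{\ell(a,b)>nh\}\,\gamma(db)\le h^2,\qquad\gamma\{b:\ell(a,b)>nh\}\le h/n.\tag{14}$$
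The expected number of heavy pairs is therefore at most $nh^2+nh+o(1)$.

**First step: (a) and (b).** Condition on $W_i$, with $X_i$ typical. The variables $K_{iv}$, $v\ne i$, are independent and lie in $[0,h]$. By (14), their mean is $(1\pm h^2)/n$. Bernstein's inequality shows that the row sum is $1\pm h^{1/3}$ w.o.p.

The variables $K_{iv}\mathbf 1\{p_{vv}>h,\ Y_v\text{ typical}\}$, $v\ne i$, are also independent and lie in $[0,h]$. Their mean is at most $h^2/n$, because (14) gives $\mathbb P(p_{vv}>h\mid Y_v)\le h^2$ for typical $Y_v$. Their sum is thus at most $h^{1/3}$ w.o.p. The term $v=i$ vanishes.

Columns are handled in the same way. This proves (a), and it shows that
$$\mathbb E\big[\mathbf 1_{\mathcal N}\,\mu\{\pi\text{ not good}\}\big]=\mathbb P(\mathcal N,\ \pi^\star\text{ not good})$$
is negligible. Markov's inequality gives (b).

**Second step: (c).** Join distinct $v,w\in[n]$ if $(v,w)$ or $(w,v)$ is heavy. Fix a tree on $t$ points. By removing leaves one at a time and using (14), the probability that the tree is present and $\mathcal N$ holds is at most $(2h/n)^{t-1}$. There are at most $\binom ntt^{t-2}\le(en)^t$ such trees. For $t=\lfloor\log n\rfloor$, the union bound is $n^{-\omega(1)}$. A component of $\mathcal H$ projects at most two-to-one onto a connected set of this graph, which proves (c).

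**Third step: (d).** Define the symmetric kernel
$$g(a,b)=\big(\ell(a,b)\mathbf 1\{\ell(a,b)\le nh\}-1\big)\mathbf 1\{a,b\text{ typical}\}.$$
It satisfies $|g|\le nh$ and $\int|g(a,b)|\gamma(db)\le2$. The kernel $\ell-1$ has operator norm $\eta$ on $L^2(\gamma)$, by Mehler's formula. So by (14) and the Schur test, $g$ has operator norm at most $\kappa:=\eta+h^2=o(1)$. The same three bounds hold for the kernel $(W_v,W_w)\mapsto g(X_v,Y_w)$ and for its transpose.

Let $E_{vw}=g(X_v,Y_w)/n$ for $v\ne w$, and $E_{vv}=0$. On $\mathcal N$, the matrix $K-\frac1n\mathbf 1\mathbf 1^\top-E$ is diagonal with norm at most $h$. It suffices to show that $\|E\|_{\rm op}\le1/3$.

Let $q=\lceil\log^2n\rceil$, and expand $\mathbb E\operatorname{tr}(EE^\top)^q$ over closed walks of length $2q$. Each term is $n^{-2q}$ times the expectation of a product of $2q$ kernels. At most $(2q)^{2r}n^{2q-r}$ walks visit exactly $2q-r$ distinct points. We bound their contribution in two ways.

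First, choose a spanning tree of the walk. Bound the other $r+1$ kernels by $nh$ and integrate along the tree. The total contribution is at most
$$n\,4^q(4q^2h)^r.\tag{15}$$

Second, condition on the starting point of the walk and on its repeated points. They occupy at most $2r+1$ positions, so they cut the walk into at most $2r+1$ segments whose interior variables occur only once. Integrating the interior of a segment of length $l$ gives at most $n^2\kappa^{l-2}\le n^3\kappa^l$ in absolute value. The total contribution is at most
$$n^{6r+3}\kappa^{2q}.\tag{16}$$

Choose $C=C(\varepsilon)$ so that (15) is at most $n100^{-q}$ for $r\ge Cq/\log n$. For smaller $r$, (16) is at most $n^3(e^{6C}\kappa^2)^q\le n^3100^{-q}$. Therefore
$$\mathbb P(\|E\|_{\rm op}>1/3)\le2q\,n^3(9/100)^q=n^{-\omega(1)}.$$
This proves (d). ∎

## Appendix D. Proof of Lemma 7

For $\alpha>0$, define $\rho',\eta'\in[0,1)$ by
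$$\frac{\rho'}{1-\rho'^2}=\frac{\alpha\rho}{1-\rho^2},\qquad\frac{\eta'}{1-\eta'^2}=\frac{\alpha\eta}{1-\eta^2}.$$
We use primes for the model with these correlations. The difference $\log L'_\pi-\alpha\log L_\pi$ does not depend on $\pi$, so $\hat\pi_{\rm MAP}$ also maximizes $L'_\pi$. Put
$$I_E=-\tfrac12\log(1-\rho'^2),\qquad I_F=-\tfrac d2\log(1-\eta'^2),\qquad m_k=\tbinom k2I_E+kI_F.$$
Choose $\alpha$ so that $m_n=\log n!$. Then $\alpha\to(x/4+y/2)^{-1/2}$, and Lemma 8 applies to the primed model.

**First step: a weak lower bound on the maximum.** Under $\mathbb P'_\pi$, let $\Xi_S=\log L'_{\pi,S}-m_{|S|}$. By (5), for $|t|\le1$,
$$\log\mathbb Ee^{t\Xi_S}\le Ct^2|S|\log n,\qquad\log\mathbb Ee^{t(\Xi_S-\Xi_{[n]})}\le Ct^2(n-|S|)\log n .$$
For $|S|=k$, put $j=\min(k,n-k)$ and $\phi(j)=j\sqrt{\log(en/j)\log(en)}$, with $\phi(0)=0$.

For $j\ge1$, apply Chernoff's bound with $t=\sqrt{\log(en/j)/\log(en)}$. Use the first estimate when $k\le n/2$ and the second otherwise. Since $\binom nk\le(en/j)^j$, a union bound shows that w.h.p.
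$$|\Xi_{[n]}|\le n^{2/3},\qquad\Xi_S\le C\phi(j)+n^{2/3}\quad\text{for all }S.$$
Also $\frac kn\log n!\le\log k!+\log\binom nk$, and so
$$m_k=\frac kn\log n!-\frac{k(n-k)}2I_E\le\log k!+\phi(j)-\frac{jnI_E}4 .$$
It follows that the event
$$G_\pi=\big\{L'_\pi\ge n!\,e^{-\Delta_0},\ \ L'_{\pi,S}\le|S|!\,e^{\Delta_0}\text{ for all }S\big\}$$
has $\mathbb P'_\pi$-probability at least $1/2$, provided that
$$\Delta_0\ge n^{2/3}+\max_{0\le j\le n/2}\big(C\phi(j)-jnI_E/4\big).$$

We can always take $\Delta_0=Cn\sqrt{\log n}$. If $x>0$, then $nI_E\ge c\log n$, so the expression being maximized is negative for $j\ge n^{1-c'}$. In this case we take $\Delta_0=n^{1-c}$, with $c<c_1$ small enough.

The variable $\frac1{n!}\sum_\pi L'_\pi\mathbf 1_{G_\pi}$ has $\mathbb Q$-mean at least $1/2$. By Lemma 8, its second moment is at most $e^{\Delta_0+n^{o(1)}}$. Writing $\Phi=\max_\pi\log L'_\pi$, the Cauchy–Schwarz inequality gives
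$$\mathbb Q(\Phi\ge\log n!-\Delta_0)\ge e^{-2\Delta_0}.$$

**Second step: concentration.** Consider the convex set
$$\mathcal C=\Big\{\sum_{i<j}(A_{ij}^2+B_{ij}^2)\le10n^2,\ \ \|X\|_F^2+\|Y\|_F^2\le20nd\Big\}.$$
Its complement has $\mathbb Q$-probability at most $e^{-n\log n}$. On $\mathcal C$, each $\log L'_\pi$ has squared gradient norm at most $C(\rho'^2n^2+\eta'^2nd)\le Cn\log n$. So $\Phi$ is $\sqrt{Cn\log n}$-Lipschitz there.

Let $\Delta=C'\sqrt{\Delta_0\,n\log n}$, with $C'$ large. Apply (7) to the sets $\mathcal C\cap\{\Phi\ge\log n!-\Delta_0\}$ and $\mathcal C\cap\{\Phi\le\log n!-\Delta\}$. We obtain
$$\mathbb Q(\Phi\le\log n!-\Delta)\le e^{-\Delta_0}.\tag{17}$$
Note that $\Delta_0\le\Delta=o(n\log n)$, and that $\Delta\le n^{1-c}$ if $x>0$.

**Third step: the pairs of a near-maximizer.** Under $\mathbb P'_\pi$, the variables $\log\ell_{i\pi(i)}$ are independent. Each has the law of
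$$-\frac d2\log(1-\eta^2)+\frac\eta2\sum_{k=1}^d\Big(\frac{1+\eta'}{1+\eta}G_k^2-\frac{1-\eta'}{1-\eta}G_k'^2\Big),$$
with $G_k,G'_k$ independent standard Gaussians. The mean is $(\alpha y-y/2+o(1))\log n=(b_*+o(1))\log n$. By Hanson–Wright, each pair of $\pi$ is deviant with probability at most $n^{-a}$, for some $a=a(x,y,\zeta)>0$.

Let
$$r=\Big\lceil\max\Big\{n^{1-a/2},\ \frac{6\Delta}{a\log n}\Big\}\Big\rceil.$$
Under $\mathbb P'_\pi$, the permutation $\pi$ has at least $r$ deviant pairs with probability at most $(en^{1-a}/r)^r\le n^{-ar/3}\le e^{-2\Delta}$. A change of measure and a union bound give
$$\mathbb Q\big(\exists\pi:\ L'_\pi\ge n!\,e^{-\Delta}\text{ and }\pi\text{ has at least }r\text{ deviant pairs}\big)\le\sum_\pi\frac{e^\Delta}{n!}\,e^{-2\Delta}=e^{-\Delta}.$$
Together with (17), this shows that $\hat\pi_{\rm MAP}$ has at least $r$ deviant pairs with $\mathbb Q$-probability at most $2e^{-\Delta_0}$.

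By Lemma 1, the $\mathbb P$-probability of this event is at most $2e^{n^{1-c_1}-\Delta_0}+e^{-n^{0.9}}$, which is negligible. Finally, $r=o(n)$ in all cases, and $r\le n^{1-c}$ when $x>0$. ∎
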